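# Scheduling three pre-stored VBR streams: monotone and clique-based lower bounds, and faster algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the admission of two simultaneous requests for pre-stored Variable Bit-Rate (VBR) streams into a channel that carries committed traffic. Each of the three envelopes has at most $n$ constant-rate peaks with polynomially bounded integer endpoints, and each request may be delayed by at most $D$. Tryfonas, Papamichail, Mehler and Skiena admit one request in $O(n^2\log n)$ time, and their method extends to two requests in $\tilde O(n^4)$ time. We prove unconditionally that the exponent 4 is optimal for monotone circuits whose inputs are the 0/1 heights of peaks at fixed positions.

Non-monotone algorithms do better. We obtain expected time $\tilde O(n^{15/4})$ in general, expected time $\tilde O(n^3)$ for 0/1 streams on unit bandwidth, and time $\tilde O(n^3+Dn^{3/2})$. For combinatorial algorithms, and under the combinatorial $k$-clique hypothesis, the first exponent cannot be lowered below $11/3$, the second is optimal, and the third is optimal for $n^{3/2}\le D\le n^2$.

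## 1 Introduction

Stored video can be smoothed before transmission, which gives a piecewise constant-rate schedule that is known in advance [18]. A server can therefore admit a request by postponing it until its peaks fit into the bandwidth left by earlier traffic.

Tryfonas, Papamichail, Mehler and Skiena [19] studied this form of call admission at two extremes. For one request against the committed traffic (*2-SS*), they list the displacements excluded by each pair of peaks and find the first gap in $O(n^2\log n)$ time. They also prove *2-SS* to be *3SUM*-hard, using a problem of Barequet and Har-Peled [5]. For an unbounded number of streams (*m-SS*), they prove NP-completeness and inapproximability through String Pack, the case of 0/1 streams on unit bandwidth.

Jugé et al. [13] give further results on packing many strings. Placing a few objects by translation has also been studied for polygons [4]. For three streams, however, we know of nothing beyond the direct $\tilde O(n^4)$ extension of [19] and the quadratic hardness inherited from two streams. Moreover, *3SUM* now has a truly subquadratic algorithm [2], so the optimality argument of [19] no longer applies.

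This paper asks how far the method of [19] can be improved when two requests are admitted together (*3-SS*). Our results are below, for polynomially bounded integer times and every $\varepsilon>0$. The notation $\tilde O$ hides powers of $\log n$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Monotone circuits, 0/1 heights, fixed peak positions | $\tilde O(n^4)$ | $n^{4-\varepsilon}$, unconditional |
| 0/1 heights, unit bandwidth | $\tilde O(n^3)$ expected | $n^{3-\varepsilon}$, conditional |
| Delay at most $n^\delta$, where $3/2\le\delta\le2$ | $\tilde O(n^{\delta+3/2})$ | $n^{\delta+3/2-\varepsilon}$, conditional |
| General | $\tilde O(n^{15/4})$ expected | $n^{11/3-\varepsilon}$, conditional |

The conditional bounds apply to combinatorial algorithms. They assume the *combinatorial $k$-clique hypothesis*: for no fixed $k\ge3$ and $\varepsilon>0$ does a combinatorial algorithm detect a $k$-clique among $N$ vertices in $O(N^{k-\varepsilon})$ time (see [1]). The word "combinatorial" is informal. We take it to exclude fast matrix multiplication and its relatives, and to allow the FFT, which our algorithms use. Several other hypotheses were refuted in 2026 [2, 9], but we know of no refutation of this one. We state these bounds as reductions, which hold regardless.

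Our proofs build on several earlier ideas.

- Cells without corners come from Overmars and Yap [16]. Counting modulo a prime and subtracting false solutions comes from Carmosino et al. [6] and Kasliwal, Polak and Sharma [14].
- Writing clique vertices as digits, and testing them through prefixes, follows the lower bounds for Klee's measure problem [7, 11, 15]. There the boxes can be chosen freely. Here $n^3$ boxes must be generated by only $3n$ peaks.
- The monotone bound uses Razborov's approximation method [3, 17] with Tseitin-style labels (compare [10]). A nearly quadratic monotone bound is known for Boolean convolution with all its outputs [12]. We need a bound for one output, with convolved sets that are quadratically larger than the input.

Section 2 defines *3-SS* and gives the algorithms. Section 3 proves the lower bounds. Section 4 treats any fixed number of streams, and Section 5 concludes. Two technical lemmas are proved in the Appendix.

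## 2 Admission control of two new requests

### 2.1 Formal definition

Time is divided into unit slots. Intervals consist of integers unless stated otherwise. A *stream* is a sequence of at most $n$ consecutive intervals, called *peaks*, starting at slot 0. Each peak has a nonnegative height. All times are $n^{O(1)}$, and heights can be added and compared in constant time.

**Problem** *m-SS*. Given streams $S_0,\dots,S_{m-1}$, a bandwidth $B$ and a delay bound $D$, are there integer displacements $t_0=0$ and $t_1,\dots,t_{m-1}\in[0,D]$ such that the total height is at most $B$ in every slot?

The stream $S_0$ is the committed traffic. Searching over $D$ gives the minimum displacement of the last stream. If $S_0$ may also move, as in [19], we try each stream as the earliest one. Our lower-bound instances have the same answer under both conventions.

For $m=3$, put
$$z=(z_0,z_1,z_2)=(t_1-t_2,\;t_2-t_0,\;t_0-t_1).$$
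Schedules correspond to the points of $\Omega=[-D,D]\times[0,D]\times[-D,0]$ on the plane $\Pi=\{z_0+z_1+z_2=0\}$.

Pad each stream on both sides with a long peak of height 0. Three displaced peaks $I_0,I_1,I_2$ share a slot exactly when they meet pairwise, that is, when
$$z\in(I_2-I_1)\times(I_0-I_2)\times(I_1-I_0).$$
We call this product a *box* if the three heights sum to more than $B$. There are $O(n^3)$ boxes. We seek a *free* point, meaning a point of $\Omega\cap\Pi$ that lies in no box.

After $\tilde O(n^3)$ preprocessing, a six-dimensional range tree tests in $\tilde O(1)$ time whether a given product of intervals is contained in some box.

### 2.2 A cell decomposition

A *grid* partitions each side of $\Omega$ into intervals called *slabs*. A *cell* is a product $C=V_0\times V_1\times V_2$ of slabs that meets $\Pi$. Its *width* is $w=\min_i|V_i|$.

A *corner* of a box is a point of $\Pi$ two of whose coordinates are endpoints of the corresponding sides of the box. A cell is *dirty* if some corner lies within $\ell_\infty$-distance $12w$ of it. Otherwise it is *clean*.

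Let $\hat C=\{z\in C:|z_0+z_1+z_2|\le2w\}$. A value $c\in V_i$ is *blocked* if the *slice* $\{z\in\hat C:z_i=c\}$ is contained in a single box. The projections of a slice onto the axes are intervals and are computable in constant time. One range query therefore decides whether a value is blocked.

**Lemma 1.** *If $C$ is clean, a point of $\hat C$ lies in a box if and only if one of its coordinates is blocked.*

*Proof.* A blocked coordinate clearly puts the point in a box. Conversely, let $z\in\hat C$ lie in the box $J_0\times J_1\times J_2$. By symmetry assume $|V_0|=w$.

Call a point *close in direction $i$* if its $i$th coordinate is within $5w$ of an endpoint of $J_i$. No point of $\hat C$ is close in two directions, since it would then be within $5w+5w+2w$ of a corner.

Suppose that all three slices through $z$ leave the box. The slices that fix $z_1$ or $z_2$ have $\ell_\infty$-diameter at most $5w$. Hence $z$ is close in direction 0 or 2, and also in direction 0 or 1. It must be close in direction 0, and then so is the whole slice that fixes $z_0$.

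For some $i\in\{1,2\}$, the projection of this slice onto axis $i$ contains $z_i\in J_i$ and a value outside $J_i$. It therefore contains an endpoint of $J_i$. This gives a point that is close in two directions, a contradiction. ∎

Divide each side of $\Omega$ into intervals called *atoms*, so that each side of a box either contains or misses each atom. Membership in a box then depends only on the three atoms of a point. Grid $j$ groups the atoms into consecutive runs of $2^j$.

**Lemma 2.** *Let $s$ be a power of two, and suppose there are $O(sn^{3/2})$ atoms per axis. In $\tilde O(n^3)$ time we can cover $\Omega\cap\Pi$ by $\tilde O(n^3)$ cells from the grids $0,\dots,\log_2s$, each of which is clean or is a product of three atoms.*

*Proof.* A grid with $r$ slabs per axis has $O(r^2)$ cells, since they lie in distinct faces of an arrangement of $O(r)$ lines. We list them by finding, for each pair of slabs, the range of third slabs that complete it.

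Start with the $O(n^3)$ cells of grid $\log_2s$. Repeatedly replace each dirty cell by its at most eight subcells in the next grid, stopping at grid 0. Dirtiness is tested by a range query on the corners.

Fix a grid, a corner and a power of two $W$. If the corner dirties a cell of width in $[W,2W)$, each slab of that cell has size at least $W$ and lies within $24W$ of the corresponding coordinate of the corner. There are $O(1)$ such slabs per axis. Each grid therefore has $O(n^3\log n)$ dirty cells. ∎

A product of three atoms is settled by one query, so only the clean cells remain.

### 2.3 A delay-sensitive algorithm

**Theorem 1.** *3-SS can be solved in $\tilde O(n^3+Dn^{3/2})$ time.*

*Proof.* Make every integer an atom, so that $s=O(1+D/n^{3/2})$. By Lemma 1, a clean cell has a free point exactly when three unblocked values, one from each slab, sum to zero. We list these values and test this by an FFT, in $\tilde O(s)$ time per cell. ∎

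### 2.4 An algorithm for arbitrary delays

Now make each difference of two peak endpoints an atom, and let the maximal remaining intervals be the other atoms. There are $O(n^2)$ atoms, so $s=O(\sqrt n)$. From here on, *endpoint* means an endpoint of an atom. Every endpoint lies in $A-A$, where $A$ consists of $0$, $D$ and the integers within distance 1 of an end of a peak. Thus $|A|=O(n)$.

A *test* consists of an axis $a$, a power of two $\lambda$ and an integer $\gamma\in[-8,8]$. Put $I=[\lambda\gamma,\lambda\gamma+3(\lambda-1)]$. The test applies to a cell if $\lambda\le w$ and $I\subseteq[-2w,2w]$.

Let $X_i$ be the set of unblocked endpoints in $V_i$. In $X_a$ keep only those $c$ for which $c-I$ lies in the atom of $c$. The test *succeeds* if some $c\in X_0\times X_1\times X_2$ satisfies
$$\varphi(c):=\lfloor c_0/\lambda\rfloor+\lfloor c_1/\lambda\rfloor+\lfloor c_2/\lambda\rfloor-\gamma=0 .$$

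The algorithm is as follows.

1. Compute the cells of Lemma 2, and settle those that are products of atoms.
2. In each clean cell, choose one unblocked endpoint of a thinnest slab, if there is one. Pair it with each endpoint of the other two slabs, and check whether the resulting point of $\Pi$ is free.
3. Run every applicable test on every clean cell.
4. Accept if a free point was found or a test succeeded.

**Correctness.** If a test succeeds, then $c_0+c_1+c_2\in I$. So $c\in\hat C$, and by Lemma 1 it lies in no box. Subtracting $c_0+c_1+c_2$ from $c_a$ keeps that coordinate in its atom and gives a free point.

Conversely, let $z$ be a free point in a clean cell. While two of its coordinates are not endpoints, increase one and decrease the other until one becomes an endpoint. We may thus assume that all coordinates except $z_a$ are endpoints. Let $c_a$ be the nearer endpoint of the atom of $z_a$, and put $\sigma=c_a-z_a$.

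Suppose $|\sigma|>w$. Then the thinnest slab used in Step 2 is on an axis $b\ne a$, and it contains the unblocked endpoint $z_b$. Replace $z_b$ by the endpoint chosen in Step 2. The new point is in $\hat C$ and has unblocked coordinates, so it lies in no box. Returning it to $\Pi$ changes $z_a$ by less than $w$, which keeps $z_a$ in its atom. Step 2 finds the resulting free point.

Suppose $|\sigma|\le w$. Replacing $z_a$ by $c_a$ gives a triple $c\in\hat C$ of endpoints with sum $\sigma$. It lies in no box, so its coordinates are unblocked. If $|\sigma|<6$, take $\lambda=1$. Otherwise choose $\lambda$ with $3\lambda\le|\sigma|<6\lambda$. Put $\gamma=\sum_i\lfloor c_i/\lambda\rfloor$.

Then $|\gamma|\le8$, and $I$ contains $\sigma$ and lies between $0$ and $2\sigma$. Since $c_a$ was the nearer endpoint, $c_a-I$ lies in its atom. This test applies and succeeds.

**Running time.** Steps 1 and 2 take $\tilde O(n^3s)$ time, as does forming the sets $X_i$.

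In Step 3 we process cells in classes. Fix a test, a grid, the axis of the widest slab (say axis 0), and a power of two $W$ with $W\le|V_0|<2W$. There are $\tilde O(1)$ classes. Every point $c$ of a cell in the class has $|c_0+c_1+c_2|<6W$. As $\lambda\le W$, it also has $|\varphi(c)|\le17W/\lambda$.

Choose a random prime $p\in[P,2P]$. For each cell, an FFT counts the triples in $X_0\times X_1\times X_2$ with $\varphi\equiv0\pmod p$ in $\tilde O(s+P)$ time. It remains to subtract the *false* triples, those with $\varphi\ne0$. We list them for the whole class at once.

Consider tuples $(c_0,c_1,\alpha,\beta,\eta)$ in which $c_0$ is an endpoint in a slab of size at least $W$ on axis 0, $c_1$ is an endpoint on axis 1, $\alpha,\beta\in A$, and $\eta\in\{0,1\}$. Put
$$\psi=\big(\lfloor c_0/\lambda\rfloor+\lfloor\alpha/\lambda\rfloor\big)+\big(\lfloor c_1/\lambda\rfloor-\lfloor\beta/\lambda\rfloor-\eta-\gamma\big).$$
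We have $\lfloor(\alpha-\beta)/\lambda\rfloor=\lfloor\alpha/\lambda\rfloor-\lfloor\beta/\lambda\rfloor-\eta$ for one choice of $\eta$. So every false triple equals $(c_0,c_1,\alpha-\beta)$ for a tuple with
$$p\mid\psi\qquad\text{and}\qquad0<|\psi|\le17W/\lambda .$$

Each bracket of $\psi$ has $O(n^3)$ choices. Sort the choices for the first by residue and then by value. For each choice of the second, the matches form two ranges of this list. All such tuples are therefore found in $\tilde O(n^3)$ time plus their number.

For each of the $O(n^4)$ choices of $(c_1,\alpha,\beta,\eta)$, the bound on $|\psi|$ confines $c_0$ to an interval of length $O(W)$. That interval meets $O(1)$ slabs of size at least $W$, which leaves $O(s)$ choices for $c_0$. A fixed nonzero $\psi$ is divisible by $p$ with probability $\tilde O(1/P)$. The expected number of listed tuples is thus $\tilde O(n^4s/P)$.

We remove duplicate triples, locate the cell of each by binary search, and check whether it is a false triple of that cell.

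**Theorem 2.** *3-SS has a Las Vegas algorithm with expected time $\tilde O(n^{15/4})$. If all heights are 0 or 1 and $B=1$, expected time $\tilde O(n^3)$ suffices.*

*Proof.* The total expected time is $\tilde O(n^3(s+P)+n^4s/P)$. Take $P=n^{3/4}$.

In the second case every conflict is caused by two peaks, and excludes an interval on one axis. Call the excluded values blocked. The conclusion of Lemma 1 then holds for the single cell $\Omega$. Run Steps 2 and 3 on this cell with $s=O(n^2)$ and $P=n^3$. The expected time is $\tilde O(n^3+P+n^6/P)$. ∎

## 3 Lower bounds for three streams

### 3.1 Gadgets

Our instances treat displacements as words of digits. Two streams can test twice as many digits as either can list. For example, unit peaks at $\{28,58\}$ in $S_0$ and at $\{1,7\}$ in $S_1$ exclude the four displacements $21,27,51,57$.

Let $K$ and $\ell$ be constants, and let $N$ grow. Put $R=8N+1$ and $D=(R^\ell-1)/2$. Every integer in $[-D,D]$ has a unique expansion $\sum_{j=1}^{\ell}\omega_jR^{\ell-j}$ with *digits* $\omega_j\in[-4N,4N]$.

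A *gadget* assigns sets $G_i\subseteq[-D,D]$ to two or three streams. It *forbids* a schedule if, for some integer $\tau$, we have $t_i-\tau\in G_i$ for all these streams. Its *size* is the largest number of intervals needed for one $G_i$.

To assemble a list of gadgets, give stream $i$ height 1 in the slots $6D\nu-G_i$ for the $\nu$th gadget, and height 0 elsewhere. After displacement, the slots of this gadget lie in $[6D\nu-2D,\,6D\nu+3D]$, so different gadgets never interact.

If all gadgets have two streams, take $B=1$. Otherwise take $B=2$, and in each two-stream gadget give a third stream the set $[-2D,2D]$. This set stays within the same range of slots and adds no condition. In both cases, a schedule is feasible exactly when no gadget forbids it.

**Lemma 3.** *Let $\Sigma_1,\dots,\Sigma_d$ be sets of digits, at most $2K$ of which have more than one element. A two-stream gadget of size at most $R^K$ forbids exactly the schedules in which the first $d$ digits of $t_i-t_{i'}$ lie in $\Sigma_1\times\dots\times\Sigma_d$.*

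*Proof.* Split the positions into groups $F$ and $F'$, each with at most $K$ of the larger sets. Let $\rho=(R^{\ell-d}-1)/2$ and put
$$G_i=\sum_{j\in F}R^{\ell-j}\Sigma_j+[-\rho,\rho],\qquad G_{i'}=-\sum_{j\in F'}R^{\ell-j}\Sigma_j .$$
Then $G_i-G_{i'}$ is the required set of differences. ∎

Call $\Sigma_1\times\dots\times\Sigma_\ell$ a *pattern* if at most $2K$ factors have more than one element. Lemma 3 has two uses.

- With $O(N)$ gadgets we can force a difference to follow a pattern, by forbidding each possible first wrong digit.
- Within a pattern, one gadget forbids prescribed values at one or two positions.

Write $x=t_1-t_0$ and $y=t_2-t_0$. Three streams can compare a digit of $x$ with a digit of $y$, if neither lies too deep. The proof is in the Appendix.

**Lemma 4.** *Let $K\le d'\le d\le\ell$, and let $E\subseteq(d',d]$ satisfy $2d'+|E|\le3K$. Consider schedules in which all digits of $x$ and $y$ lie in $[0,N)$ and the digits of $x$ vanish on $(d',d]\setminus E$. Let $j\in[1,d']\cup E$, $j'\in[1,d']$ and $\alpha,\beta\in[0,N)$. Then at most $N^2$ gadgets of size at most $R^K$ together forbid exactly those of these schedules with $x_j=\alpha$ and $y_{j'}=\beta$. The same holds with $x$ and $y$ exchanged.*

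### 3.2 *3-SS* is clique-hard

Given a graph on $[0,N)$, we write $k$ vertex variables into the digits of $x$ and $y$. Every pair of variables must be readable by Lemma 3 or Lemma 4. Our main layout has $K=3g$ and $k=11g$:

| Number of digits | $4g$ | $g$ | $g$ | $g$ |
|---|---|---|---|---|
| $x$ | $u$ | $a$ | $0$ | $c$ |
| $y$ | $v$ | $0$ | $b$ | $c$ |
| $x-y$ | $u-v$ | $a$ | $-b$ | $0$ |

Each letter is a block of variables. The block $c$ lies too deep for Lemma 4, so it is written in both $x$ and $y$. The blocks $a$ and $b$ are read together in $x-y$.

**Theorem 3.** *Suppose that, for some $\varepsilon>0$, 3-SS with 0/1 heights can be solved in one of the following times:*

1. *$O(n^{11/3-\varepsilon})$ when $B=2$;*
2. *$O(n^{3-\varepsilon})$ when $B=1$;*
3. *$O(n^{\delta+3/2-\varepsilon})$ when $B=2$ and $D\le n^\delta$, for a fixed $\delta\in[3/2,2]$.*

*Then, for some constant $k$, one call to this algorithm on an explicitly constructed instance decides $k$-clique in total time $O(N^{k-1})$.*

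*Proof.* For case 1, use the layout above. Each row has $6g=2K$ nonconstant digits, so we can force all three rows to follow their patterns. Once $x$ and $y$ follow theirs, subtraction creates no carries. The third pattern then says exactly that the two copies of $c$ agree. The surviving schedules correspond to the assignments of vertices to the $k$ variables.

For each two variables, forbid every pair of equal or non-adjacent values. The pairs of variables are covered as follows.

- Pairs within $(u,a,c)$, within $(v,b,c)$ or within $(a,b)$ use Lemma 3 on $x$, $y$ or $x-y$, respectively.
- Pairs between $(u,a)$ and $v$ use Lemma 4 with $d'=4g$, $d=5g$ and $|E|=g$.
- Pairs between $b$ and $u$ use its exchanged form with $d'=4g$, $d=6g$ and $|E|=g$.

In both uses of Lemma 4 we have $2d'+|E|=3K$. A feasible schedule now exists exactly when the graph has a $k$-clique.

For case 2, delete the first column of blocks and take $K=g$, $k=3g$. Only Lemma 3 is needed, so $B=1$.

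For case 3, we may assume $\delta$ is rational, by decreasing $\delta$ and $\varepsilon$ slightly. Use $x=(u,c)$ and $y=(v,c)$, where $u$ and $v$ have $3K/2$ digits each and $c$ has $(\delta-3/2)K$. Choose $K$ so that these are integers. Then $\ell=\delta K\le2K$ and $k=(\delta+3/2)K$. Lemma 3 enforces the three patterns and reads the pairs within $x$ or within $y$. Lemma 4, with $d=d'=3K/2$, reads the pairs between $u$ and $v$.

Each construction has $O(N^4)$ gadgets. We may therefore take $n=\Theta(N^4R^K)$ with $n\ge R^K$, and build the instance in $\tilde O(n)$ time. In case 3, $D\le R^{\delta K}\le n^\delta$.

Let $\mu=k/K$, which equals $11/3$, $3$ or $\delta+3/2$. The assumed algorithm takes time $O(N^{(K+4)(\mu-\varepsilon)})$, and
$$(K+4)(\mu-\varepsilon)\le k+4\mu-\varepsilon K\le k-1$$
for large $K$. ∎

### 3.3 *3-SS* needs monotone circuits of nearly quartic size

A *frame* fixes $B$, $D$ and the positions of all peaks. The input is one bit per peak, giving its height. The *rejection function* is 1 when no feasible schedule exists. It is monotone, and we consider circuits for it with AND and OR gates of fan-in two. The circuit may depend arbitrarily on the frame.

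The method of [19] marks the displacements excluded by each conflict and looks for an unmarked one. This gives circuits of size $\tilde O(n^4)$, as follows.

Form the potential box of every triple of peaks. Whether it is a box is a monotone function of three bits. The range tree has canonical sets of total size $\tilde O(n^3)$, and expresses the potential boxes containing a point as a union of $\tilde O(1)$ of them. Compute an OR for each canonical set, and then an OR for one point of $\Pi$ in each of the $O(n^4)$ cells of grid 0 of Section 2.4. The output is the AND over these points.

We now show that this is essentially optimal.

**The frame.** Let $\ell=2K$ and $B=1$. Use Lemma 3 to force all digits of $x$ and $y$ into $[0,N)$. This leaves $N^{2\ell}$ *valid* schedules.

A *place* $(i,a)$ is digit $a$ of $z_i$, and *row $i$* consists of the $\ell$ places of $z_i$. A valid schedule gives the places values $f_{i,a}\in(-N,N)$ with
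$$f_{0,a}+f_{1,a}+f_{2,a}=0\qquad\text{for every }a.$$

A *term* is a partial assignment of values from $(-N,N)$ to places. For each term $Q$ that assigns one place, or two places of the same row, introduce a bit $Y_Q$. Add the gadget of Lemma 3 that forbids the valid schedules extending $Q$, and give its peaks height $1-Y_Q$. The frame has $n=O(N^{K+2})$ peaks per stream.

For a term $T$, let $[T]$ be the AND of all $Y_Q$ with $Q\subseteq T$. A feasible schedule exists exactly when
$$F(Y)=\bigvee_{T\text{ a valid schedule}}[T]$$
equals 1. By De Morgan's laws, a monotone circuit for rejection gives one of the same size for $F$.

**Positive inputs.** Each valid schedule $T$ defines an input, in which $Y_Q=1$ exactly when $Q\subseteq T$. On this input, $[T']=1$ exactly when $T'\subseteq T$.

**Negative inputs.** These are random. Put
$$q=3\ell+1,\qquad r=12\ell^2,\qquad L=3\ell r+1 .$$
Independently for each $a\le\ell$ and $j\le L$, choose a uniform real $\theta_{a,j}$ modulo 1. Independently of it, choose reals $\beta_{0,a,j},\beta_{1,a,j},\beta_{2,a,j}$ modulo 1, uniformly subject to having sum $3/q$.

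The *charge* of value $f$ at place $(i,a)$ is the vector $\chi(i,a,f)\in\mathbb Z_q^L$ with coordinates
$$\chi_j(i,a,f)=\big\lfloor q\,\{\theta_{a,j}f+\beta_{i,a,j}\}\big\rfloor,$$
where braces denote the fractional part.

For each $b\ne a$, also choose an independent uniform *label* $e(i,a,f;b)\in\mathbb Z_q^L$, directed toward place $(i,b)$. The *defect* of $(i,a,f)$ is
$$\sum_{b\ne a}e(i,a,f;b)-\chi(i,a,f).$$

The bit of the one-place term $(i,a,f)$ is 1 exactly when its defect has at most $r$ nonzero coordinates. The bit of the two-place term $\{(i,a,f),(i,b,f')\}$ is 1 exactly when $e(i,a,f;b)+e(i,b,f';a)=0$.

**Lemma 5.** *$F$ is 0 on every negative input.*

*Proof.* Fix a valid schedule. For each $a$ and $j$, the three numbers $q\{\theta_{a,j}f_{i,a}+\beta_{i,a,j}\}$ sum to 3 modulo $q$. Their integer parts therefore sum to 1, 2 or 3 modulo $q$. So each coordinate of the total charge of the schedule lies in $[\ell,3\ell]$ modulo $q$, and is nonzero.

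If all bits of the schedule were 1, its labels would cancel in pairs. The total charge would be minus the sum of the $3\ell$ defects, and would have at most $3\ell r<L$ nonzero coordinates. ∎

Call a term *short* if it assigns at most one row completely. Any two rows determine a valid schedule, so a term that is not short lies in at most one valid schedule.

A *sunflower* is a family of distinct terms with a common domain such that, at each place of the domain, their values are either all equal or pairwise distinct. The common part is its *core*. The following lemma is proved in the Appendix. Its constants depend only on $\ell$.

**Lemma 6.** *On a random negative input:*

1. *every short term $T$ has $[T]=1$ with probability $\Omega(1)$;*
2. *if short terms $T_1,\dots,T_p$ form a sunflower with core $T_0$, then the probability that $[T_0]=1$ and $[T_1]=\dots=[T_p]=0$ is $O(p^{-r})$.*

**Theorem 4.** *For every $\varepsilon>0$ and all large $n$, there is a frame with three streams, at most $n$ peaks per stream and $B=1$ whose rejection function needs monotone circuits of size at least $n^{4-\varepsilon}$.*

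*Proof.* Put $p=\lceil N^{1/(6\ell)}\rceil$ and $M=2^{3\ell}(3\ell)!\,p^{3\ell}$. Then $M^2=O(N)$ and $p^r\ge N^{2\ell}$.

By the Erdős–Rado lemma [8], among more than $d!(p-1)^d$ sets of size $d$ there are $p$ whose pairwise intersections all coincide. There are $2^{3\ell}$ possible domains, so any family of more than $M$ terms contains a sunflower of $p$ terms.

Take a monotone circuit for $F$ with $\Lambda$ gates. We approximate each wire by an OR of $[T]$ over at most $M$ short terms.

- An input $Y_Q$ receives the single term $Q$. This is exact on positive inputs and never exceeds $Y_Q$. Constants are represented exactly.
- An OR gate receives the union of its two families.
- An AND gate receives all short unions $T\cup T'$ of compatible terms, one from each family.

At each gate, while more than $M$ terms remain, replace a sunflower of $p$ terms by its core. The core is short, and at most $M^2$ replacements occur per gate.

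Compare the approximation at a gate with the result of applying the gate to the two approximations below it. On a positive input, it can be smaller only because a union that is not short was discarded. This affects at most $M^2$ positive inputs. On a negative input, it can be larger only because a sunflower was replaced, since $[T\cup T']\le[T]\wedge[T']$. By Lemma 6 this has probability $O(M^2p^{-r})$.

If the family at the output is empty, every positive input was lost at some gate, so $\Lambda M^2\ge N^{2\ell}$. Otherwise the output approximation equals 1 on a negative input with probability $\Omega(1)$, while $F=0$ by Lemma 5. Then $\Lambda M^2p^{-r}=\Omega(1)$.

In both cases $\Lambda=\Omega(N^{2\ell-1})=\Omega(N^{4K-1})$. Given $n$, take $N=\Theta(n^{1/(K+2)})$. This yields $\Lambda=\Omega(n^{4-9/(K+2)})$, and we choose $K$ with $9/(K+2)<\varepsilon$. ∎

By Theorem 2, these same instances can be solved in expected time $\tilde O(n^3)$ once monotonicity is dropped.

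## 4 Scheduling multiple streams

With $m$ streams there are $(D+1)^{m-1}$ schedules. For combinatorial algorithms, under the same hypothesis, the next result identifies $D=n^{3/2}$ as the point beyond which one can beat this count by a polynomial factor.

**Theorem 5.** *Fix $m\ge3$. For $D\ge n^{3/2}$, m-SS can be solved in $\tilde O(D^{m-2}n^{3/2})$ time. If instances with $D\le n^{3/2}$, $B=2$ and 0/1 heights can be solved in $O(n^{3(m-1)/2-\varepsilon})$ time for some $\varepsilon>0$, then the conclusion of Theorem 3 holds.*

*Proof.* For the algorithm, try all displacements of $m-3$ requests. Add these streams to $S_0$, which then has $O(n)$ peaks, and apply Theorem 1.

For the reduction, let each $t_i-t_0$ hold $\ell=3K/2$ vertex variables, so that $k=3K(m-1)/2$. Lemma 3 enforces the patterns and reads pairs within one displacement. Lemma 4, applied to $S_0,S_i,S_j$ with $d=d'=\ell$, reads the other pairs. Streams outside a gadget have height 0 there. The calculation in Theorem 3 applies with $\mu=3(m-1)/2$. ∎

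## 5 Conclusions

We showed that extending the method of [19] to two requests is essentially optimal among monotone circuits, and that non-monotone algorithms are polynomially faster. For combinatorial algorithms, under the combinatorial $k$-clique hypothesis, the exponent is exactly 3 for 0/1 streams on unit bandwidth. It is exactly $\delta+3/2$ for delays up to $n^\delta$ with $3/2\le\delta\le2$, and so $7/2$ for delays up to $n^2$.

For unrestricted delays we did not close the gap between $11/3$ and $15/4$. Our bounds also do not exclude faster algorithms based on matrix multiplication. Another open question is whether $m\ge4$ streams need monotone circuits of size $n^{2(m-1)-\varepsilon}$.

## APPENDIX

### Three-stream gadgets: proof of Lemma 4

Write the digits of $0$, $x$ and $y$ as rows $0,1,2$ of an array $H$. Give the rows *depths* $d_0=d_1=d$ and $d_2=d'$.

Choose a *pivot* row $\pi(h)$ for every column $h$. Row 2 is the pivot of $d'-K$ of the first $d'$ columns. The other $K+|E|$ columns of $[1,d']\cup E$ are shared between rows 0 and 1, at most $2K-d'$ each. This is possible because $2d'+|E|\le3K$. All remaining columns have pivot 0.

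Put $\bar H_{i,h}=H_{i,h}-H_{\pi(h),h}$. Within its depth, row $i$ of $\bar H$ is forced to vanish in its own pivot columns and on $(d',d]\setminus E$. This leaves at most $K$ other positions in each row.

Fix $x_j=\alpha$ and $y_{j'}=\beta$. Also fix $x_{j'}$, and fix $y_j$ if $j\le d'$. There are at most $N^2$ consistent choices, and we build one gadget for each. A choice is equivalent to prescribing the entries of $\bar H$ in columns $j$ and $j'$, within the depths of the rows.

Let $W_i$ be the set of words of length $d_i$ over $(-N,N)$ that have the forced zeros and the prescribed entries of row $i$. Then $|W_i|\le R^K$. Writing $\langle\omega\rangle=\sum_h\omega_hR^{\ell-h}$, define the set of integers
$$G_i=\{\langle\omega\rangle+\rho:\ \omega\in W_i,\ |\rho|\le R^{\ell-d_i}/8\}.$$

Note that digits from $(-N,N)$ after position $h$ contribute at most $NR^{\ell-h}/(R-1)=R^{\ell-h}/8$ in absolute value.

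For $\tau=t_0+\sum_hH_{\pi(h),h}R^{\ell-h}$ we have $t_i-\tau=\langle\bar H_i\rangle$. If the schedule has the prescribed entries, these numbers lie in the sets $G_i$, so the schedule is forbidden.

Conversely, suppose $t_i-\tau'=\langle\omega^i\rangle+\rho_i\in G_i$ for all $i$. Then
$$\tau'-\tau=\langle\bar H_i\rangle-\langle\omega^i\rangle-\rho_i\qquad(i=0,1,2).$$
Suppose some $\omega^i$ differs from $\bar H_i$ within its depth, and let $h$ be the first column where this happens. In any row of depth at least $h$, the later columns and $\rho_i$ contribute at most $\frac38R^{\ell-h}$ in absolute value.

The pivot row of column $h$ has depth at least $h$ and agrees through column $h$. It gives $|\tau'-\tau|\le\frac38R^{\ell-h}$. A disagreeing row gives $|\tau'-\tau|\ge\frac58R^{\ell-h}$. This contradiction shows that the schedule has the prescribed entries. ∎

### Sunflowers on negative inputs: proof of Lemma 6

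We begin with part 2. Call a place *new* if it is in the common domain but not in the core. Given the charges and the labels of the core, call $T_s$ *completable* if the labels at its new places can be chosen so that every bit of $[T_s]$ outside $[T_0]$ equals 1.

Different terms have different values at each new place, so they use disjoint sets of at most $3\ell^2$ new labels. Each completable term therefore receives a suitable choice with probability at least $\kappa=q^{-3\ell^2L}$, independently of the others.

**Which terms are completable.** The rows impose separate conditions. In every row, a label from a new place toward a core place is forced by the opposite label.

In an incomplete row, set the labels between new places to zero. Each new place can then use a label toward an unassigned place to make its defect zero. So incomplete rows cause no obstruction.

If no complete row has a new place, all $p$ terms are completable. Otherwise, since the terms are short, there is exactly one such row $i$. Let $U$ be its set of new places, and fix $a_0\in U$. Let $\sigma$ be the sum of the forced labels from $U$ toward the core. It depends only on the labels of the core.

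Set the labels within $U\setminus\{a_0\}$ to zero. Each of these places uses its label toward $a_0$ to make its defect zero, and $a_0$ takes the opposite labels. If $T_s$ has the values $f^s_a$ in this row, the defect left at $a_0$ is
$$\Delta_s=\sigma-\sum_{a\in U}\chi(i,a,f^s_a).$$
Thus $T_s$ is completable whenever $\Delta_s$ has at most $r$ nonzero coordinates.

**Many terms are completable.** Fix the labels of the core, and reveal the charges one coordinate $j$ at a time.

For distinct integers $f$ and $f'$, the pair
$$(\theta_{a_0,j}f+\beta_{i,a_0,j},\ \ \theta_{a_0,j}f'+\beta_{i,a_0,j})$$
is uniform modulo 1. It is also independent of the charges at the other places of the row and in the other coordinates. The values $f^s_{a_0}$ are distinct. Hence the events "coordinate $j$ of $\Delta_s$ is zero" have probability $1/q$ and are pairwise independent, even given the earlier coordinates.

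Maintain a set $Z$ of indices, initially $\{1,\dots,p\}$. If coordinate $j$ vanishes for at least $|Z|/(2q)$ members of $Z$, keep only those members. Otherwise leave $Z$ unchanged and record a *failure*.

We always have $|Z|\ge p/(2q)^L$. By Chebyshev's inequality, each step fails with conditional probability at most $4q/|Z|=O(1/p)$. So more than $r$ failures occur with probability $O(p^{-r-1})$.

With at most $r$ failures, every member of the final $Z$ is completable. The probability in part 2 is therefore at most
$$O(p^{-r-1})+(1-\kappa)^{p/(2q)^L}=O(p^{-r}).$$

For part 1, apply the same completion to a single short term with an empty core. If the term has a complete row, then $\Delta=0$ with probability $q^{-L}$. In every case, $[T]=1$ with probability at least $q^{-L}\kappa$. ∎
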